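# Deterministic Active-Passive Tracking in the Plane without Connectivity: A Logarithmic Law for the Number of Agents

Claude

*Autonomous unpublished manuscript*

*Abstract*— In a mobile active-passive multiagent system, agents near a moving input sense it and the others rely on communication. Keeping the network connected over a field whose radius is $L$ communication ranges takes order $L$ agents. This paper determines how many agents are needed when connectivity is not required. We consider deterministic protocols in a planar disk. The agents are $v>1$ times faster than the inputs, know their own positions and the time, exchange error-free messages within range, and start with the inputs at a central station. For one input, $\Theta(\log L)$ agents are necessary and sufficient to keep it sensed and hold the station's error to $\kappa L$, for every fixed $\kappa$ strictly between an explicit constant $\kappa_v\approx1/v$ and $1$. Below $\kappa_v$, the number is $\Theta(L)$. For large $v$, the largest radius that $N\ge2$ agents can serve with error $L/3$ is $(\Theta(v^2))^{N-1}$. We also treat arbitrarily many labeled inputs that $k\ge3$ ideally placed sensors could cover at each instant. For $v\ge10^6k$ and large $L$, keeping all of them sensed takes $2^{\Theta(k)}\log L/\log v$ agents.

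## I. Introduction

Dynamic consensus filters allow a network to follow the average of signals measured by its members [1]. In active-passive systems [2, 3], only the active agents measure an input, and the passive agents learn about it from their neighbors. Arabi, Panagou, and Yucelen [4] proposed an adaptive version for corrupted state measurements and applied it to mobile sensors that assist a person in an orchard. Their analysis requires a connected graph, and their example assumes that it stays connected as the sensors move.

This assumption is expensive. Connecting a person to a station $L$ communication ranges away takes about $L$ agents, whichever connectivity controller is used [5, 6]. Message ferrying and scheduled meetings [7, 8] avoid this cost by carrying data physically. A moving input, however, creates a difficulty. The agent that follows it cannot keep an appointment, and an agent that leaves with a report does not know where to return. Searching does not resolve this, since a team of fixed size and speed can guarantee detection only in a region of bounded size [9–11]. To our knowledge, the number of agents needed in this situation has not been determined.

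The same question arises in coverage. Controllers for time-varying densities seek local optima of a known density [12]. Even with complete information, $k\ge3$ facilities of bounded speed cannot approximate the optimal $k$-center of moving points [13, 14]. An active-passive team faces a further obstacle, because it knows only what its members have sensed and carried to each other.

In this paper, we answer these questions for deterministic protocols in the planar model of Section III, which assumes exact self-localization, a common clock, error-free local messages, and a common starting point.

- For one input and any speed ratio $v>1$, logarithmically many agents keep the input sensed and the station informed (Theorem 1).
- With fewer than a constant multiple of that number, the station's worst-case error is essentially that of guessing the center of the field (Theorem 2). Corollary 1 locates the accuracy at which the required number changes from logarithmic to linear.
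- For many inputs that can always be covered by $k$ sensing disks, logarithmically many agents keep every input sensed when $v\ge10^6k$ (Theorem 3). For $k\ge3$, this order is necessary even if nothing has to be reported (Theorem 4).

The architecture guides a returning agent through increasingly recent positions of its destination. That idea is familiar from mobile user tracking and last-encounter routing [15, 16]. Here the guides come from the same small team and must themselves be recovered. The lower bounds build on evasion from searchers with known paths [10, 11]. We prove a version that controls the number of searchers at every distance, so that it can be applied once per agent with a loss independent of the team size.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^2$ and $\mathcal B(x,r)$ for the open disk with center $x$ and radius $r$. A path has *speed at most $v$* if it is $v$-Lipschitz. Numerical constants are not optimized.

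**Definition 1.** *A finite family of points is $\rho$-sparse about $x$ if, for every $i$, its $i$th nearest point to $x$ is at distance at least $i\rho$. Equivalently, for every $r>0$, at most $r/\rho$ of the points are within distance $r$ of $x$.*

This is a closed condition on the points and on $x$. The following maximal inequality is needed for the lower bounds.

**Lemma 1** ([17, Theorem 7.4]). *Let $\mu$ be a finite Borel measure on $\mathbb R^2$ and let $\lambda>0$. The set of points $x$ such that $\mu(\mathcal B(x,r))>\lambda\pi r^2$ for some $r>0$ has area at most $9\mu(\mathbb R^2)/\lambda$.*

## III. Overview of Mobile Active-Passive Multiagent Systems

Choose units in which the sensing radius, the communication radius, and the speed bound of the inputs all equal $1$. The field $\mathcal D$ is the closed disk of radius $L\ge1$ about the origin. There are $N+1$ *nodes*. Node $0$ is a station fixed at the origin, and the others are agents satisfying

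$$\|\dot O_i(t)\|\le v,\qquad O_i(0)=0,\qquad i=1,\dots,N, \tag{1}$$

where $v>1$. Agents are points, and they may coincide or leave the field.

**Assumption 1.** *The inputs $c_h:[0,\infty)\to\mathcal D$, $h=1,\dots,m$, have speed at most $1$ and start at the origin.*

A node is *active* if it is within distance $1$ of an input, and that input is then *sensed*. The other nodes are *passive*. The graph $\mathfrak G(t)$ joins nodes at distance at most $1$. It need not be connected.

A *protocol* selects a sampling period $\eta>0$, which may be arbitrarily small. At each *tick* $0,\eta,2\eta,\dots$, three things happen.

1. Each node adds to its *record* its label, the time, its position, and the label and measured position of every input that it senses.
2. Records are merged throughout each connected component of $\mathfrak G(t)$.
3. Each agent chooses its path until the next tick as a deterministic function of its label and record.

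The protocol may depend on all parameters, and memory and computation are unrestricted. Measurement errors have norm at most $\overline\Delta$, where $\overline\Delta=0$ except in Theorem 3. For a single input $c$, the station outputs an estimate $\hat c(t)$ based on its record and the time. The constant estimate $\hat c=0$ has error at most $L$.

Although messages cross a component instantly, a small team cannot spread information much faster than it moves.

**Lemma 2.** *Consider two executions of a protocol whose inputs agree up to time $s$. Suppose that all inputs that differ later are at $x$ at time $s$. If a node is farther than $v(t-s)+N+1$ from $x$ at time $t\ge s$ in one execution, then its position and record at time $t$ are the same in both.*

*Proof.* We mark nodes while maintaining two properties. Unmarked nodes have the same positions and records in both executions. If $a$ nodes are marked at time $t$, they are within $v(t-s)+a$ of $x$ in both executions. No node is marked at time $s$, and motion between ticks preserves both properties.

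At a tick, the graph induced by the unmarked nodes is common to the two executions. Mark each of its components that, in either execution, has a member within distance $1$ of a marked node or a differing input. Such a component with $a'$ nodes lies within $v(t-s)+a+a'$ of $x$. Every other component is a full component in both executions and obtains the same measurements. Since $a\le N+1$ throughout, the result follows. ∎

## IV. Active-Passive Control Architecture without Connectivity

In this section, we show how passive agents can return to a moving agent whose position they no longer know. Define

$$b\triangleq\max\Big\{\frac{v+1}{2},\frac{v^2}{120}\Big\}>1,\qquad \beta\triangleq\frac{2v+3}{v-1}. \tag{2}$$

**Lemma 3.** *There is a path $P:[1,2]\to\mathbb R^2$ of speed at most $v$, with $P(1)=0$, that has the following property. For every path $x$ of speed at most $1$ with $x(0)=0$, some $t\in[1,2]$ satisfies*

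$$\big\|P(t)-x\big(t-\tfrac1{2b}\big)\big\|\le\frac v{2b}. \tag{3}$$

*Proof.* If $b=(v+1)/2$, take $P=0$ and $t=1$. Otherwise $v>60$, and we take

$$P(t)=2(t-1)\big(\cos(vt/3),\sin(vt/3)\big),$$

whose speed is at most $2+2v/3\le v$. Put $y(t)=x(t-1/(2b))$. Since $\|y\|\le2$ on $[1,2]$, there is $t_*$ with $\|P(t_*)\|=\|y(t_*)\|$. At some $t\in[1,2]$ with $|t-t_*|\le6\pi/v$, the spiral lies on a ray from the origin through $y(t_*)$. Hence

$$\|P(t)-y(t)\|\le3|t-t_*|<60/v=v/(2b).\qquad∎$$

Consider a *leader* whose path $A(t)$ has speed at most $1$. Agents connected to it know its path until the next tick, so they can travel with it. A group of agents, called a *party*, has *appointment* $(s,T)$ if it will be at $A(s)$ at time $s+T$ and the leader knows this from time $s$ onward.

**Lemma 4.** *Suppose that a party has appointment $(s,T)$, that $n\ge0$ helpers travel with the leader, and that*

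$$0<T\le\frac{b^{n+1}}{v+1}. \tag{4}$$

*For sufficiently small $\eta$, the party and all helpers can be with the leader by time $s+\beta T$, however the leader moves.*

*Proof.* Starting at time $s+T$, the party follows $A(s)+TP((t-s)/T)$. By Lemma 3, there is a first time $t_*\in[s+T,s+2T]$ at which this path is within $vT/(2b)$ of $A(s')$, where

$$s'\triangleq t_*-T/(2b)>s.$$

The leader knows the party's path and its own past, so it recognizes the time $s'$ when that time arrives.

One helper leaves at time $s'$ and meets the party at time $t_*$. It joins the party and leads it back along the route it has just flown. The enlarged party reaches $A(s')$ at time $s'+T/b$. Thus one helper replaces the appointment $(s,T)$ by $(s',T/b)$.

After $n$ repetitions, the second entry of the appointment is $T_n=T/b^n$. The party runs the search once more. At the corresponding time $t_*$, its distance from the leader is at most

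$$(v+1)T_n/(2b)\le\min\{1/2,T\}.$$

It is now in range and pursues the leader, closing the distance at rate at least $v-1$. The total time after $s$ is at most

$$2T\sum_{j\ge0}b^{-j}+\frac T{v-1}\le\beta T.$$

Finally, take $\eta\le\min\{1/(4v),T_n/(2b)\}$. Each departure can be planned at the preceding tick. At the tick preceding each time $t_*$, the agents concerned are within $1/2+2v\eta\le1$ of each other. They therefore exchange plans in time, although meetings need not occur at ticks. ∎

**Theorem 1.** *Consider one input subject to Assumption 1, and let $v>1$. Let $n\ge0$ and $M\ge1$ be integers with $L\le b^{n+1}/4$. There is a protocol for $N=n+2M$ agents that keeps the input sensed at all times. Moreover, at every time $t$, the station knows a point $x\in\mathcal D$ such that*

$$\|c(t)-x\|\le\frac{\|x\|}{v}+\frac{5\beta L}{Mv}. \tag{5}$$

*Proof.* Use one leader, $n$ helpers, and $2M-1$ couriers. In each sampling period, the leader moves uniformly to the latest measured position. It has speed at most $1$, remains in $\mathcal D$, and stays within $2\eta$ of the input.

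Put $T=2L/v$ and $\Pi=\beta T$. At each time $u_i=i\Pi/M$, $i\ge1$, a courier leaves the leader and flies to the station at speed $v$. The courier leaving at $s=j\Pi$ is at the station at time $s+L/v$. It collects the preceding $M-1$ couriers and takes them to $A(s)$, arriving at time $s+T$.

This party has appointment $(s,T)$, and (4) holds because $T\le b^{n+1}/(2v)$. By Lemma 4, the party and the helpers are back by time $s+\Pi$. Only $M-1$ further couriers leave before then, so $2M-1$ couriers suffice.

At time $t$, let $i$ be the largest index of a delivered report, and let $x$ be the last position measured by time $u_i$. The initial position counts as report $0$. Report $i+1$ has not arrived, so

$$t\le u_{i+1}+\frac{\|A(u_{i+1})\|}{v}\le u_i+\frac\Pi M+\frac{\|x\|+\Pi/M+\eta}{v}.$$

The age of $x$ is therefore at most $\|x\|/v+2\Pi/M+2\eta$. This gives (5) for small $\eta$. ∎

## V. Fundamental Limitations

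We now show that no protocol improves on the order $v^2$ of the base in (2). The input will hide from a growing set of nodes, adding to that set each agent that comes to inform them. We begin with the required evasion result.

**Lemma 5.** *Let $Z_1,\dots,Z_n$ be paths on $[0,\infty)$ of speed at most $v$ whose initial points are $\rho$-sparse about $x$. Let $\gamma$ have speed at most $1/4$, with $\gamma(0)=x$. Put*

$$\tau\triangleq\rho/v,\qquad\rho'\triangleq\rho/(6\cdot10^4v^2).$$

*There is a path $c$ of speed at most $1$, with $\|c(0)-x\|\le\tau$, such that for every $t\ge0$ we have $\|c(t)-\gamma(t)\|\le n\tau$ and the points $Z_i(t)$ are $\rho'$-sparse about $c(t)$.*

*Proof.* For $j\ge0$, let $w_j=\min\{2^j,n\}\tau$, and let $Q_j$ be the closed disk of radius $w_j$ about the origin. Divide time into consecutive closed intervals $I_j$ of length $4w_j$.

A pair $(\xi,\xi')\in Q_j\times Q_{j+1}$ defines a *candidate* on $I_j$, namely $\gamma$ plus the linear interpolation from $\xi$ to $\xi'$. Its speed is at most $1/4+3/4=1$. Call the pair *good* if the points $Z_i(t)$ are $\rho'$-sparse about the candidate throughout $I_j$. The good pairs form a compact set. We claim that the bad pairs occupy at most one quarter of $Q_j\times Q_{j+1}$.

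For $r\ge w_j$, at most $13r/\tau$ of the paths come within distance $r$ of any candidate during $I_j$. If $w_j=n\tau$, this follows from $n\le r/\tau$. Otherwise $I_j$ ends before time $8w_j$, and all candidates stay within $4w_j$ of $x$. Each such path then starts within

$$r+4w_j+8vw_j\le13vr$$

of $x$, and initial sparsity gives the bound.

Since $\rho'\le\tau/13$, sparsity can fail only at radii $r<w_j$. Moreover, all paths involved in such failures belong to one set $J$ with $|J|\le13w_j/\tau$.

Fix the difference $\xi'-\xi$. The candidates then have the form $\xi+g(t)$ for a single path $g$ of speed at most $1$. Define

$$\mu(E)\triangleq\sum_{i\in J}\int_{I_j}\mathbf 1_E\big(Z_i(t)-g(t)\big)\,\mathrm dt,\qquad\text{so that}\quad\mu(\mathbb R^2)\le\frac{52w_j^2}{\tau}. \tag{6}$$

If the pair is bad, then for some $0<r<w_j$, more than $r/\rho'$ paths are within distance $r$ of its candidate at one time. Relative speeds are at most $2v$, so each of these paths stays at distance less than $2r$ for a time at least $r/(2v)$ within $I_j$. Hence

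$$\mu(\mathcal B(\xi,2r))>\frac{r^2}{2v\rho'}=\frac{\pi(2r)^2}{8\pi v\rho'}.$$

By Lemma 1, these points $\xi$ have total area at most

$$3744\,\frac{v\rho'}{\tau}\,\pi w_j^2\le\frac{\pi w_j^2}{16}.$$

The differences $\xi'-\xi$ range over a set of area at most $4\pi w_{j+1}^2$. Integrating over them proves the claim.

Let $G_0=Q_0$, and let $G_{j+1}$ consist of the points that form a good pair with some point of $G_j$. These sets are compact. Every pair in $G_j\times(Q_{j+1}\setminus G_{j+1})$ is bad. By the claim and induction, each $G_j$ therefore fills at least half of $Q_j$. There are thus arbitrarily long sequences of consecutive good pairs, and compactness gives an infinite one. Its candidates form the path $c$. ∎

Define

$$\Gamma\triangleq4\cdot10^5v^2. \tag{7}$$

The next lemma applies this evasion result to a protocol, in the following setting. Let $\rho\ge\max\{N+1,\Gamma\}$ and $s=t_0-\rho/v\ge0$. Let $c$ be a path of speed at most $1$. Suppose that, in some execution, a set $U$ of nodes is $3\rho$-sparse about $c(t_0)$ at time $t_0$. Designate as *free* some inputs that are located at $x=c(s)$ at time $s$.

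The *isolated run* is obtained by deleting, at time $t_0$, the free inputs and all nodes outside $U$, and letting the protocol continue. Denote its positions by $Z_i(t)$ for $i\in U$ and $t\ge t_0$.

**Lemma 6.** *In this setting, the following statements hold.*

*(i) Let $\gamma$ have speed at most $1/4$ and equal $x$ on $[s,t_0]$. There is a path $c'$ on $[s,\infty)$ of speed at most $1$, with $c'(s)=x$ and $\|c'-\gamma\|\le|U|\rho$, that has the following property for all $t\ge t_0$. The points $Z_i(t)$ are farther than $1$ from $c'(t)$, and together with any one point within distance $2$ of one of them, they are $(3\rho/\Gamma)$-sparse about $c'(t)$.*

*(ii) Change the motion of the free inputs after time $s$ in any admissible way. Let $t_*\in[t_0,\infty]$ be the first time from $t_0$ on at which a free input or a node outside $U$ is within distance $1$ of some $Z_i$. The nodes of $U$ have the positions of the isolated run up to and including $t_*$, and its records before $t_*$.*

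*Proof.* At time $t_0$, the set $U$ is $\rho$-sparse about $x$. Apply Lemma 5 from time $t_0$, and use $[s,t_0]$ to move from $x$ to the initial point of the resulting path. The points $Z_i(t)$ are then $\sigma$-sparse about $c'(t)$, where $\sigma=6\rho/\Gamma\ge6$.

An added point is at distance at least $\sigma-2\ge\sigma/2$. For $i\ge2$, the $i$th nearest point of the enlarged family is at distance at least $(i-1)\sigma\ge i\sigma/2$. This proves (i).

At time $t_0$, every node of $U$ is farther than $2\rho\ge v(t_0-s)+N+1$ from $x$. By Lemma 2, its position and record at that time are unaffected by the change. Statement (ii) follows by induction over the subsequent ticks. ∎

A *contact* is a time $t\ge t_0$ at which an agent outside $U$ is within distance $2$ of some $Z_i(t)$.

**Theorem 2.** *Let $v>1$, $N\ge1$, and $0<\varepsilon<1$. Suppose that a protocol for $N$ agents satisfies*

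$$\limsup_{t\to\infty}\|\hat c(t)-c(t)\|<(1-\varepsilon)L \tag{8}$$

*for every single input subject to Assumption 1. Then*

$$L<20(N+1)\Gamma^{N}/\varepsilon. \tag{9}$$

*If the protocol also keeps the input sensed at all times, then (9) holds with $\Gamma^{N-1}$ in place of $\Gamma^N$.*

*Proof.* Put $L'=(1-\varepsilon/2)L$ and $\rho_j=\varepsilon L\Gamma^{1-j}/20$. We may assume that $\rho_N\ge N+1$, since otherwise both conclusions hold. Note that

$$\sum_{j\ge1}(j+1)\rho_j\le3\rho_1\le\varepsilon L/2. \tag{10}$$

Say that *stage $j$ is reached* if some execution has a time $t_0\ge L'$ such that:

- the station and $j$ agents are $3\rho_j$-sparse about $c(t_0)$ at time $t_0$;
- $\|c\|\le L'+\sum_{i<j}(i+1)\rho_i$ on $[0,t_0]$.

Consider the two inputs that move at unit speed to $(0,L')$, continue straight to $(L',0)$ or $(-L',0)$, and stop. After time $L'$, both stay at distance at least $L'/\sqrt2\ge6\rho_1+1$ from the station. By (8), the station's records cannot always agree in the two executions. In one of them, an agent must therefore be within distance $1$ of the station after time $L'$. Thus stage $1$ is reached.

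Suppose that stage $j$ is reached and $\rho_{j+1}\ge N+1$. Apply Lemma 6 with $\rho=\rho_j$ to the two paths $\gamma$ that go straight from $x$ to $(\pm L',0)$ at speed $1/4$ and stop. By (10), both resulting inputs remain in $\mathcal D$, and they are eventually at least $2(1-\varepsilon)L$ apart.

If neither execution has a contact, the station has the record of the same isolated run in both. This contradicts (8). Hence one execution has a contact. At its first contact, Lemma 6 shows that adding the contacting agent to $U$ reaches stage $j+1$.

It follows that stage $N$ is reached. At that moment no node senses the input, which proves the second assertion. If (9) fails, then $\rho_{N+1}\ge N+1$ and stage $N+1$ is reached as well. This is impossible with $N$ agents. ∎

Let $N_\kappa(L)$ be the least number of agents for which some protocol keeps every single input sensed and satisfies $\|\hat c(t)-c(t)\|\le\kappa L$ at all times. Define

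$$\kappa_v\triangleq\frac1v\sqrt{1-\frac1{4v^2}}. \tag{11}$$

**Corollary 1.** *(i) For fixed $v>1$ and $\kappa$, as $L\to\infty$,*

$$N_\kappa(L)=\begin{cases}\Theta(L),&0<\kappa<\kappa_v,\\ \Theta(\log L),&\kappa_v<\kappa<1,\\ 1,&\kappa\ge1.\end{cases} \tag{12}$$

*(ii) For $v\ge48$ and $N\ge2$, the supremum $L^*$ of the radii with $N_{1/3}(L)\le N$ satisfies*

$$\tfrac14(v^2/120)^{N-1}\le L^*\le40(N+1)(4\cdot10^5v^2)^{N-1}. \tag{13}$$

*In particular, $(L^*)^{1/(N-1)}=\Theta(v^2)$ with absolute constants.*

*Proof.* For (ii), use Theorem 1 with $M=1$ and $\beta\le3$, and Theorem 2 with $\varepsilon=1/2$.

For (i), one agent following the input suffices when $\kappa\ge1$.

Next let $\kappa_v<\kappa<1$. Theorem 2 gives the lower bound. For the upper bound, let $x\in\mathcal D$ and $r=\|x\|$, and let $\Lambda_x$ be the set of points of $\mathcal D$ within $r/v$ of $x$. We show that $\Lambda_x$ lies in a disk of radius $\kappa_vL$.

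If $r^2(1+v^{-2})\le L^2$, then $r/v\le L/\sqrt{v^2+1}\le\kappa_vL$. Otherwise, the common chord of the two bounding circles separates their centers, so $\Lambda_x$ lies in the disk having that chord as a diameter. The chord's distance from the origin is

$$\frac{L^2+r^2(1-v^{-2})}{2r}\ge L\Big(1-\frac1{2v^2}\Big),$$

so its half-length is at most $\kappa_vL$, with equality when $r=L$.

By (5) and convexity, $c(t)$ is within $5\beta L/(Mv)$ of $\Lambda_x$. The station outputs the center of the enclosing disk, and a sufficiently large constant $M$ gives error at most $\kappa L$.

Finally let $\kappa<\kappa_v$, and suppose $N+2<L$. Move the input to a boundary point $x$, and then toward either of the two boundary points at distance $L/v$ from $x$. After a further time $(L-N-2)/v$, the two possible positions are $2\kappa_v(L-N-2)$ apart. By Lemma 2, the station cannot distinguish them. Hence $N\ge(1-\kappa/\kappa_v)L-2$. Conversely, $\lceil L\rceil$ agents equally spaced from the station to the leader, including the leader, remain connected and give error at most $\eta$. ∎

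## VI. Coverage of Multiple Inputs

We now consider any number of inputs, which may separate and regroup without restriction as long as $k$ ideally placed sensors could sense them all.

**Assumption 2.** *At every time, the inputs lie in a union of $k$ closed disks of radius $1$.*

These disks are unknown to the agents and need not move continuously. We first use Lemma 4 to construct a link whose delay is proportional to the current distance between its endpoints.

**Lemma 7.** *Let two nodes $A$ and $B$ start at the origin, move at speed at most $V\le v/60$, and stay within $4L$ of each other. Assign $\lceil\log(40L)/\log(v/(2V))\rceil$ agents to each. For small $\eta$, these agents can ensure that, at every tick $t$, each node holds all entries that the other held at ticks up to*

$$t-60\big(\|A(t)-B(t)\|+1\big)/v. \tag{14}$$

*No agent is away from its node for longer than $60L/v$.*

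*Proof.* At the start $t_i$ of round $i$, both nodes know a point $z_i$ and a number $D_i$ such that both are within $D_i$ of $z_i$. Initially $t_0=0$, $z_0=0$, and $D_0=1$.

Each node sends a courier to $z_i$. The couriers exchange records at time $t_i+D_i/v$ and return to their departure points at time $t_i+2D_i/v$. The remaining agents act as helpers. Rescale time so that the speed ratio in Lemma 4 is $v/V$. Then $b\ge v/(2V)$ and $\beta\le3$, and (4) holds whenever $D_i\le10L$. All agents are therefore back by time $t_{i+1}=t_i+6D_i/v$.

Write $d(t)=\|A(t)-B(t)\|+1$. Each node moves at most $D_i/10$ during the round, so both can set

$$z_{i+1}=A(t_i),\qquad D_{i+1}=d(t_i)+D_i/10.$$

If $D_i\le2d(t_i)$, then $d\ge0.6\,d(t_i)$ throughout the round and

$$D_{i+1}\le1.2\,d(t_i)\le2d(t_{i+1}).$$

By induction, $1\le D_i\le2d(t_i)\le10L$ for every $i$.

At a tick $t\in[t_{i+1},t_{i+2}]$, the records from time $t_i$ have arrived, and

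$$t-t_i\le19.2\,d(t_i)/v\le19.2\,d(t)/(0.36v)\le60\,d(t)/v.$$

For $t\le t_1$, the time in (14) is negative. ∎

**Theorem 3.** *Let $k\ge1$, $v\ge10^6k$, and $\overline\Delta\le1$. There is a protocol with at most*

$$C^k\Big(1+\frac{\log L}{\log v}\Big) \tag{15}$$

*agents, where $C$ is an absolute constant, with the following properties. For any number of inputs satisfying Assumptions 1 and 2, every input is sensed at all times. In addition, every node always knows each input, and hence their average, to within $\overline\Delta+400L/v$.*

*Proof.* Put $K=500k$ and take $\eta$ sufficiently small, in particular $\eta\le1/(4v)$.

*Architecture.* A *word* is a possibly empty sequence $(e_1,i_1),\dots,(e_q,i_q)$. Each $e_j$ is one of the four signed coordinate vectors, and the $i_j$ are positive integers with sum at most $k-1$. There are $4\cdot5^{a-1}$ words with sum $a\ge1$, and thus $5^{k-1}$ words in total. Assign one leader to each word.

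At a tick, a leader takes its most recent measurement $\hat c_h$ of every input and filters the set of inputs through its word. For a letter $(e,i)$, it computes the minimum $\alpha_-$ and maximum $\alpha_+$ of $e^{\mathrm T}\hat c_h$ over the remaining inputs. It retains those with

$$e^{\mathrm T}\hat c_h\le\alpha_+-\frac{i}{2k}(\alpha_+-\alpha_-). \tag{16}$$

At least one input survives. The leader moves at speed $2K$ toward the estimate of the survivor with the smallest label, stopping if it arrives. Leaders thus stay within $L+1$ of the origin.

Each leader carries escorts at offsets $\min\{t,1\}g$, for $g\in\mathbb Z^2\cap[-2K,2K]^2$. This formation is connected, and for $t\ge1$ it senses every input within $2K$ of its leader. For $t\le1$, the station senses every input.

Join every pair among the leaders and the station by Lemma 7, with $V=2K$. Since $\log v\le3k\log(v/(2000k))$, the total number of agents satisfies (15).

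We prove, by induction over sampling periods, that every input is always within $2K$ of a leader.

*Accuracy of the estimates.* Suppose that this property holds through a tick $t'$. We claim that every leader $A$ satisfies

$$\|\hat c_h-c_h(t')\|\le2+r/K,\qquad r\triangleq\|A(t')-c_h(t')\|. \tag{17}$$

If $t'<r/K+1$, the initial measurement is recent enough. Otherwise choose a tick $t''$ with

$$r/K+1/2\le t'-t''\le r/K+1.$$

At time $t''$, some node $B$ within $2K$ of input $h$, either a leader or the station, held a current measurement of it. The speed bounds give $\|A(t')-B(t')\|\le4r+5K$. Since $v\ge2000K$, the delay in (14) is at most $r/K+1/2$. This measurement has therefore reached $A$, which proves (17).

*Choice of a word.* Fix a time $t$ such that (17) holds at all earlier ticks. Fix an input $h^*$ and put $y=c_{h^*}(t)$. Using true positions at time $t$, we construct sets $S_0\supset\dots\supset S_q$ containing $h^*$, where $S_0$ contains all inputs. Let $W_j$ be the larger of the two coordinate widths of $S_j$. Stop when $W_j\le8k$.

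Otherwise choose a direction $e$ of width $W_j$ such that $e^{\mathrm T}y\le\alpha_+-W_j/2$, where $\alpha_+=\max_{h\in S_j}e^{\mathrm T}c_h(t)$. Consider the strips

$$\Sigma_i=\Big\{z:\Big|e^{\mathrm T}z-\alpha_++\frac{iW_j}{2k}\Big|\le\frac{W_j}{8k}\Big\},\qquad i=0,\dots,k-1.$$

They are at distance greater than $2$ from one another and from $y$. By Assumption 2, at least one contains no input of $S_j$. Let $i$ be the first such index, which is positive. Append $(e,i)$ to the word, and let $S_{j+1}$ consist of the inputs of $S_j$ on the same side of $\Sigma_i$ as $y$.

The strips $\Sigma_0,\dots,\Sigma_{i-1}$ supply $i$ discarded inputs that are more than $2$ from each other and from $S_{j+1}$. Collecting these inputs over all steps and adding $h^*$ shows that the indices sum to at most $k-1$. The word therefore belongs to a leader $A$.

*Approach of the leader.* Consider a tick $t'=t-u<t$ at which

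$$\varrho\triangleq\|A(t')-y\|\ge K(u+1).$$

For $h\in S_j$, inequality (17) yields

$$\|\hat c_h-c_h(t)\|\le u+2+\frac{\varrho+\sqrt2W_j+u}{K}\le\frac{3\varrho+2W_j}{K}. \tag{18}$$

If $W_j>\varrho/8$, this is less than $26W_j/K<W_j/(16k)$. The threshold in (16), computed from $S_j$, obeys the same error bound. Because the chosen strip is empty, the filter maps $S_j$ exactly to $S_{j+1}$.

Since $W_q\le8k\le\varrho/8$, the filter correctly reaches the first set $S_j$ with $W_j\le\varrho/8$. Its final survivor belongs to this set. By (18), the leader's destination is within $\varrho/4$ of $y$. A move of length $\lambda\le\varrho/4$ toward such a point reduces the distance to $y$ by at least $\lambda/2$.

Consequently, the function

$$f(t')=\|A(t')-y\|-K(t-t'+1)$$

does not exceed its starting value during any sampling period that starts with $f\ge0$. In any other period it grows by at most $3K\eta\le K$. Since $f(0)<0$, we obtain $f(t)\le K$, that is, $\|A(t)-y\|\le2K$. This completes the induction.

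Finally, every link has delay at most $300L/v$, and its agents are away for at most $60L/v$. Allowing for sampling, every node holds a measurement of every input of age at most $400L/v$. ∎

The next theorem shows that both the logarithm and the exponential dependence on $k$ are necessary. Its first step iterates the splitting idea behind the lower bound for mobile $3$-centers (see [13, 14]).

**Theorem 4.** *Let $k\ge3$, $v>1$, and $m\ge N+2^{k-1}$. Suppose that a protocol for $N$ agents keeps all $m$ inputs sensed whenever they satisfy Assumption 1 and occupy at most $k$ points at each time. Then*

$$L<12(N+1)^2(3v)^{k-2}\,\Gamma^{\lfloor N/2^{k-1}\rfloor}. \tag{19}$$

*Proof.* Put $n=\lfloor N/2^{k-1}\rfloor$ and

$$d_i=\frac L4(3v)^{1-i},\qquad\rho_j=\frac{d_{k-1}}{3(N+1)}\Gamma^{1-j}.$$

Suppose that (19) fails, so that $\rho_{n+1}\ge N+1$.

Initially all inputs are free and located at $p_0=0$. At step $i=1,\dots,k-1$, split the free inputs as evenly as possible and move the two groups at unit speed to $p_{i-1}\pm(d_i,0)$. The open disks of radius $d_i$ about these points are disjoint. Let $p_i$ be the center of a disk containing no more agents than the other. Its group remains free, and the other group is *released*. Released groups wait until all these steps end, then move to the origin and stay there.

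For $i\ge2$, every agent in either disk began the step in $\mathcal B(p_{i-1},d_{i-1})$, since $(2+v)d_i\le d_{i-1}$. After the last step, at most $n$ agents therefore lie in $\mathcal B(p_{k-1},d_{k-1})$, while at least $n+1$ inputs are free. Let $U$ consist of the nodes outside this disk. It contains the station, because $\|p_{k-1}\|\ge d_1/2\ge d_{k-1}$, and it is $3\rho_1$-sparse about $p_{k-1}$.

This establishes the case $j=1$ of the following property. At some time $t_0$, at least $n+2-j$ free inputs are together, and a set $U$ containing the station and all but at most $n+1-j$ agents is $3\rho_j$-sparse about them.

Suppose that this property holds for some $j\le n$. Apply Lemma 6 with $\rho=\rho_j$ and constant $\gamma$. For $j=1$, the time $s$ falls within the last splitting step. For $j>1$, any release scheduled after $s$ is canceled. Let the free inputs follow $c'$, and leave the paths of released inputs unchanged.

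After time $t_0$, wait until all released inputs have reached the origin. Then release one more input and send it straight to the origin. The inputs occupy at most $\max\{k,3\}=k$ points throughout.

Let $t_*>t_0$ be the first time from $t_0$ on at which this input is within distance $1$ of some $Z_i$. This time is finite because the station belongs to $U$. If there were no contact by $t_*$, Lemma 6 would imply that only agents outside $U$ sense this input during $[t_0,t_*)$. By continuity, one of them also senses it at $t_*$, and that is a contact. Hence a first contact occurs no later than $t_*$. Adding the contacting agent to $U$ establishes the property for $j+1$.

All these inputs stay in $\mathcal D$, since their norms are at most $\sum_id_i+(N+1)\sum_j\rho_j<L$. For $j=n+1$, the set $U$ contains every node, and at least one free input is not sensed. This is a contradiction. ∎

**Corollary 2.** *Let $k\ge3$ and $v\ge10^6k$, and let $L$ be sufficiently large in terms of $k$ and $v$. The least number of agents that can keep arbitrarily many inputs sensed under Assumptions 1 and 2 is*

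$$2^{\Theta(k)}\,\frac{\log L}{\log v},$$

*with absolute constants in the exponent.*

*Proof.* Theorem 3 gives the upper bound. Inequality (19) gives $N\ge(2^{k-1}-o(1))\log L/\log\Gamma$, and $\log\Gamma\le3\log v$. ∎

**Remark 1.** *Theorem 4 requires no estimate at the station. The need for communication comes from coverage itself: agents drawn away by departing inputs must find their way back.*

## VII. Illustrative Numerical Example

To illustrate the bounds, take the $3.5$ m sensing radius used in [4] as the communication radius as well. Consider a person walking at up to $1$ m/s, agents flying at up to $19$ m/s, and a field of radius $8.75$ km. Then $L=2500$, $b=10$, and $\beta=41/18$. A connected chain to the boundary needs about $2500$ agents.

Theorem 1 applies with $n=3$. Five agents keep the person sensed and hold the station's error below $0.66L$. With $M=12$, twenty-seven agents hold it below $0.103L$. By the last step in the proof of Corollary 1, no team of at most $248$ agents can guarantee an error below $0.047L$. For either design, one additional agent preserves the relative accuracy in a field of ten times the radius.

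## VIII. Conclusion

In this paper, we determined the order of the team size needed by deterministic planar active-passive systems with local sensing and communication. For one input, logarithmically many agents are necessary and sufficient for every fixed relative error strictly between $\kappa_v$ and $1$, while a smaller error requires linearly many. For sufficiently fast agents, a logarithmic law also governs the continuous sensing of inputs that regroup into at most $k\ge3$ clusters. Randomized protocols, uncertain self-localization, and the critical accuracy $\kappa=\kappa_v$ are not covered by these results.

## References

[1] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Systems Magazine*, 2019.

[2] T. Yucelen and J. D. Peterson, "Distributed control of active-passive networked multiagent systems," *IEEE Transactions on Control of Network Systems*, 2017.

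[3] Y.-F. Chen and S. S. Kia, "Dynamic active average consensus and its application in containment control," arXiv:2008.05722, 2020.

[4] E. Arabi, D. Panagou, and T. Yucelen, "Adaptive active-passive networked multiagent systems," arXiv:2010.02412, 2020.

[5] M. M. Zavlanos, M. B. Egerstedt, and G. J. Pappas, "Graph-theoretic connectivity control of mobile robot networks," *Proceedings of the IEEE*, 2011.

[6] O. Tekdas, W. Yang, and V. Isler, "Robotic routers: Algorithms and implementation," *International Journal of Robotics Research*, 2010.

[7] W. Zhao, M. Ammar, and E. Zegura, "A message ferrying approach for data delivery in sparse mobile ad hoc networks," *ACM MobiHoc*, 2004.

[8] R. Khodayi-mehr, Y. Kantaros, and M. M. Zavlanos, "Distributed state estimation using intermittently connected robot networks," *IEEE Transactions on Robotics*, 2019.

[9] T. G. McGee and J. K. Hedrick, "Guaranteed strategies to search for mobile evaders in the plane," *American Control Conference*, 2006.

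[10] A. Dumitrescu, I. Suzuki, and P. Żyliński, "Offline variants of the 'lion and man' problem," *Theoretical Computer Science*, 2008.

[11] P. Brass, K. D. Kim, H.-S. Na, and C.-S. Shin, "Escaping offline searchers and isoperimetric theorems," *Computational Geometry*, 2009.

[12] S. G. Lee and M. Egerstedt, "Multi-robot control using time-varying density functions," arXiv:1404.0338, 2014.

[13] S. Durocher, *Geometric Facility Location under Continuous Motion*, Ph.D. thesis, University of British Columbia, 2006.

[14] I. van der Hoog, M. van Kreveld, W. Meulemans, K. Verbeek, and J. Wulms, "Topological stability of kinetic $k$-centers," arXiv:1810.00794, 2018.

[15] B. Awerbuch and D. Peleg, "Online tracking of mobile users," *Journal of the ACM*, 1995.

[16] M. Grossglauser and M. Vetterli, "Locating mobile nodes with EASE: Learning efficient routes from encounter histories alone," *IEEE/ACM Transactions on Networking*, 2006.

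[17] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, 1987.
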